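\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Kb}{\overline{\mathbf{K}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\eps}{\boldsymbol{\epsilon}}

\title{A Short Proof of the Sample Complexity Bound for\\ Sparse Spectrum Gaussian Processes on Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Hoang, Hoang, Pham and Woodruff that polylogarithmically many spectral samples approximate the Gaussian Gram matrix of well-clustered data. A single moment comparison replaces their decomposition of the matrix into value-bands and the concentration arguments that go with it. For $n$ points, spectral error $\lambda$ and confidence $1-2\delta$, the proof lowers the number of samples from $O(\lambda^{-2}\log^2 n\,\log(\log n/\delta))$ to $O(\lambda^{-2}\log n\,\log(1/\delta))$, and it allows smaller $\delta$. A variant removes the remaining $\log n$ when $\lambda\le1$. We use the estimator and cluster variances specified in the original proof, and show that the polylogarithmic bound fails without them.
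\end{abstract}

\section{Introduction}

Gaussian process (GP) regression \cite{RW} provides predictions and uncertainty estimates in closed form, at the price of factorizing an $n\times n$ Gram matrix. Sparse spectrum Gaussian processes (SSGPs) \cite{LG,RR} lower this price by replacing the kernel with an average of $p$ random cosines. The replacement is useful when $p$ is much smaller than $n$. On general data, however, a spectral error of $\lambda$ can require $p$ to be of order $n^2/\lambda^2$.

Hoang, Hoang, Pham and Woodruff \cite{HHPW} found that cluster structure changes this picture. Their main result (Theorem~2, stated in full as Corollary~2 in their appendix) concerns separated clusters that become tighter as they become larger. It asserts that
\begin{equation}\label{eq:old}
p=O\left(\frac{\log^2 n}{\lambda^2}\log\frac{\log n}{\delta}\right)
\end{equation}
samples give error $\lambda$ with probability $1-2\delta$. Their proof, the only one we know of, has four lemmas and two corollaries. It uses two-sided chi-squared concentration to confine the kernel entries of each cluster to a narrow band of values. It then computes a variance for each band, applies a variance-sensitive Chernoff bound, and takes union bounds over entries and bands.

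All of these steps can be avoided by using the fact that the cosine is Lipschitz. This paper contains:

{\bf 1.} A self-contained proof of the theorem, about a page long, with fewer samples and a wider range of confidence levels (Theorem~\ref{thm:main} and Appendix~\ref{app:main}). It uses the inequalities of Jensen, Minkowski and Markov, the moments of a chi-squared variable, and the tail bound for one normal variable.

{\bf 2.} A variant of the same proof whose sample complexity does not depend on $n$ (Section~\ref{sec:free}).

{\bf 3.} Counterexamples which show that, where the main text of \cite{HHPW} differs from its appendix, the theorem has to be read as in the appendix (Section~\ref{sec:scope}).

\section{Related Work}

We recall the role of the Gram matrix in GP regression (Section~\ref{sec:gp}) and then review its spectral approximation (Section~\ref{sec:ssgp}).

\subsection{Gaussian Processes (GPs)}\label{sec:gp}

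Let $\x_1,\dots,\x_n\in\mathbb{R}^d$ be the training inputs and let $\Th=\mathrm{diag}[\theta_1^2,\dots,\theta_d^2]$ hold the squared length-scales. The Gram matrix $\K$ of the Gaussian kernel has entries
\[
\K_{uv}=\exp\left(-\tfrac12\|\w_{uv}\|^2\right),\qquad \w_{uv}\triangleq\Th^{-1/2}(\x_u-\x_v).
\]
With noise variance $\sigma^2$, training and prediction require the inverse and the determinant of $\K+\sigma^2\I$ \cite{RW}. A perturbation of $\K$ with spectral norm $\lambda$ changes the quadratic form of this matrix by a factor within $1\pm\lambda/\sigma^2$, which is the reason for measuring error in that norm.

\subsection{Sparse Spectrum Gaussian Processes}\label{sec:ssgp}

SSGPs \cite{LG} and random Fourier features \cite{RR} rest on the formula for the Gaussian characteristic function,
\begin{equation}\label{eq:bochner}
\E\cos(\eps^\top\w)=\exp\left(-\tfrac12\|\w\|^2\right),\qquad \eps\sim\N(\mathbf{0},\I).
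\end{equation}
Sutherland and Schneider \cite{SS} studied the variance and uniform error of the resulting Monte Carlo estimate. Avron et al.\ \cite{AKM} gave upper and lower bounds for spectral approximation.

It is known that the estimate is more accurate for nearby points. Chen and Phillips \cite{CP} proved a relative error bound for the kernel distance, and noted that it controls the error of the Gram matrix through the sum of squared pairwise distances. See also Cheng et al.\ \cite{CJWW} and Dutta and Dutta \cite{DD}. Our Lemma~\ref{lem:moment} expresses the same phenomenon through moments. Its method, symmetrization followed by a termwise comparison with Gaussian moments, is classical. Such a comparison proves Khintchine's inequality, and Achlioptas \cite{Ach} used one for random projections.

Cluster-wise low-rank approximation of kernel matrices appears in Si, Hsieh and Dhillon \cite{SHD}. From \cite{HHPW} we take the data model, the balance between a cluster's size and its spread, and the split of the Frobenius error into in-cluster and cross-cluster parts. Our contribution is the way these two parts are bounded.

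\section{Provable Approximation of SSGPs by Moment Comparison}

We first state the main theorem (Section~\ref{sec:bound}). We then sharpen it (Section~\ref{sec:free}) and examine its hypotheses (Section~\ref{sec:scope}). Logarithms are natural unless a base is shown.

\subsection{Sample Complexity on Clustered Data}\label{sec:bound}

\subsubsection{Sampling Scheme and Spectral Loss}

The inputs are partitioned into $b$ clusters. Let $\mathcal{C}$ be the set of ordered pairs $(u,v)$ that lie in a common cluster, and let $\mathcal{C}'$ be its complement. Draw $\eps_1,\dots,\eps_p\sim\N(\mathbf{0},\I)$ independently of each other and of the data, and set
\[
\Kb_{uv}\triangleq\frac1p\sum_{t=1}^p\cos(\eps_t^\top\w_{uv}),\qquad
\K'_{uv}\triangleq\begin{cases}\Kb_{uv}&(u,v)\in\mathcal{C},\\ 0&(u,v)\in\mathcal{C}'.\end{cases}
\]
The matrix $\K'$ is the estimator of \cite[Corollary~2]{HHPW}.

\begin{definition}[Spectral Closeness]
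We call $\K'$ $\lambda$-close to $\K$ if the operator norm $\|\K-\K'\|_2$ is at most $\lambda$.
\end{definition}

\subsubsection{Conditions on the Data Distribution}

Fix any $\Th$ and any $0<\lambda<n$. Following \cite{HHPW}, define $a>0$ and a decreasing sequence $\U(1),\U(2),\dots$ by
\[
2^{-a}=1-\lambda^4/n^4,\qquad \U(i)\triangleq-\log\left(1-2^{1-a-i}\right).
\]

\textbf{Condition 1.} The inputs are independent. Those in cluster $i$ are Gaussian with mean $\mathbf{c}_i$ and covariance at most $\frac{\U(i)}{2d}\Th$ in the Loewner order.

\textbf{Condition 2.} The size $n_i$ of cluster $i$ satisfies $2^{i-1}\le n_i^2\le2^{i+1}$.

\textbf{Condition 3.} For $i\ne j$, the centers satisfy $\|\Th^{-1/2}(\mathbf{c}_i-\mathbf{c}_j)\|^2>\frac32\,\U(1)$.

These conditions include the model analyzed in \cite{HHPW}. The proof of Lemma~3 there gives the rescaled cluster $i$ the variance $\gamma_i^2=(\U(i)+\U(i+1))/(4d)$ in each coordinate, which Condition~1 allows. We need no lower bound on the variance. Condition~2 allows the original size $2^{i/2}$ to be rounded in either direction, and Condition~3 is unchanged.

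We record three numerical consequences. With $\ell\triangleq\log(n/\lambda)$,
\begin{equation}\label{eq:facts}
\U(1)=4\ell,\qquad \U(i)\le2^{2-i}\ \ (i\ge2),\qquad n^2\le24\cdot2^b\le48\,n_b^2 .
\end{equation}
The first is the definition of $a$. The second follows from $-\log(1-x)\le2x$ on $[0,\frac12]$. The third follows from the geometric series bound $n\le2^{(b+1)/2}/(1-2^{-1/2})$.

\subsubsection{Main Result}

Cluster $i$ has about $2^i$ pairs of points, and their squared distances are of order at most $2^{-i}$. If the squared error of an entry is of order $\|\w_{uv}\|^2/p$, then every cluster contributes $O(1/p)$ to the squared Frobenius error. This suggests that $p$ should be proportional to the number of clusters.

\begin{theorem}\label{thm:main}
Assume Conditions 1--3. Let $n^2e^{-d/8}\le\delta<1$ and $q\triangleq\lceil\log(1/\delta)\rceil$. If
\[
p\ \ge\ 4200\,bq/\lambda^2,
\]
then, with probability at least $1-2\delta$ over the data and the samples,
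\[
\|\K-\K'\|_2\le\|\K-\K'\|_{\mathrm F}\le\lambda .
\]
\end{theorem}

This contains the result of \cite{HHPW}. We have $b\le1+2\log_2n$, and the claim is empty for $\delta\ge\frac12$. So $p=O(\lambda^{-2}\log n\,\log(1/\delta))$ suffices, which improves \eqref{eq:old} by at least a factor of $\log n$. The original theorem requires $\delta$ to exceed a constant multiple of $e^{b-\sqrt d}$. That range is covered, since \eqref{eq:facts} and $d/8\ge\sqrt d-2$ give $n^2e^{-d/8}\le24e^2\cdot e^{b-\sqrt d}$. We have not optimized the constants.

{\bf Proof Sketch.} First, Lemma~\ref{lem:moment} bounds the even moments of the error in one entry by those of a Gaussian with variance $2\|\w_{uv}\|^2/p$. Adding these bounds over $\mathcal{C}$ and applying Markov's inequality once controls the whole in-cluster error. Second, Lemma~\ref{lem:cross} projects a cross-cluster pair onto the line through its two centers, and finds that its kernel value is at most $\lambda/n$ with high probability. Appendix~\ref{app:main} gives the complete proof.

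\subsection{Removing the Dependence on the Data Size}\label{sec:free}

The cosine is also flat at the origin. Using this in Lemma~\ref{lem:moment} makes the contributions of the clusters decay geometrically.

\begin{theorem}\label{thm:free}
Theorem~\ref{thm:main} remains true when the requirement on $p$ is replaced by
\[
p\ge21000\,q\,(\lambda^{-2}+\lambda^{-1}).
\]
In particular, $O(\lambda^{-2}\log(1/\delta))$ samples suffice for $\lambda\le1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\subsection{Necessity of the Hypotheses}\label{sec:scope}

The main text of \cite{HHPW} is worded more loosely than its appendix. Its Theorem~2 displays the plain average $\Kb$ and leaves $p$ unspecified. Its Condition~1 asks only for $\gamma_i=O(1/\sqrt d)$, and prints the covariance as $\gamma_i^2\Th^{-1}$, although the proof treats $\Th^{-1/2}\x$ as isotropic. In one place the last factor of \eqref{eq:old} appears as $\log\log(n/\delta)$. The next proposition settles these alternative readings. It is not used in the proofs of our theorems.

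\begin{proposition}\label{prop:scope}
\leavevmode
\begin{enumerate}
\item[(a)] For any data and $0<\delta<1$, the plain average $\Kb$ is $\lambda$-close to $\K$ with probability at least $1-\delta$ once $p\ge11n^2\lceil\log(1/\delta)\rceil/\lambda^2$. The factor $n^2/\lambda^2$ is needed even under Conditions 1--3: if $b\ge6$, $\lambda\le n/4$ and $n^2e^{-d/8}\le\frac14$, then $\|\K-\Kb\|_2^2\ge n^2/(680p)$ with probability at least $1/184$.
\item[(b)] Assume Condition~2 and fix $n$ and $p<n/14$. Then $\Pr(\|\K-\K'\|_2>\frac12)\to1$ in each of two cases: (i) $\Th=\I$, every cluster has covariance $\I/d$, and $d\to\infty$; (ii) $\Th=\theta^2\I$, cluster $i$ has covariance $\gamma_i^2\Th^{-1}$ with $\gamma_i>0$ fixed, and $\theta\to0$.
\item[(c)] Fix the cluster sizes with $b\ge2$, let $\lambda=1/10$, and use the variances of \cite{HHPW}. For all large $d$, if $\K'$ is $\lambda$-close to $\K$ with probability $1-2\delta$, then $p\ge c\log(1/(4\delta))$ for an absolute constant $c>0$.
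\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:scope}.
\end{proof}

The printed covariance $\gamma_i^2\Th^{-1}$, with the original $\gamma_i$, does satisfy our Condition~1 whenever $\Th\succeq\I$.

Theorems~\ref{thm:main} and~\ref{thm:free} hold for every $\Th$, and neither $p$ nor the law of the $\eps_t$ depends on $\Th$. As in the proof in \cite{HHPW}, the probability is computed for the given $\Th$. Appendix~\ref{app:scope} also shows that a fixed set of distinct inputs cannot be approximated with few samples for all $\Th$ at once.

\section{Conclusion}

The sample complexity bound of Hoang et al.\ follows from a Gaussian moment comparison inside the clusters and a one-dimensional projection between them. The argument needs only upper bounds on the spread of the clusters. Because it adds moments, it takes no union bound over the sampling errors, and for $\lambda\le1$ it leads to a number of samples that is independent of the size of the dataset.

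\appendix

\section{Intermediate Results and Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\Delta_{uv}\triangleq\Kb_{uv}-\K_{uv}$ and $\|X\|_{L^q}\triangleq(\E|X|^q)^{1/q}$. For an integer $q\ge1$, the formula for chi-squared moments and the AM--GM inequality give
\begin{equation}\label{eq:chi}
\|\chi^2_m\|_{L^q}=\big(m(m+2)\cdots(m+2q-2)\big)^{1/q}\le m+q-1 .
\end{equation}

\begin{lemma}\label{lem:moment}
For fixed data, every pair $(u,v)$ and every integer $q\ge1$,
\[
\|\Delta_{uv}^2\|_{L^q}\le\frac{q s^2}{p},\qquad\text{where } s^2\triangleq\min\{2\|\w_{uv}\|^2,\,4\}.
\]
\end{lemma}
\begin{proof}
Let $\xi_t=\eps_t^\top\w_{uv}$, let $(\xi_t')$ be an independent copy of $(\xi_t)$, and put $D_t=\cos\xi_t-\cos\xi'_t$. Each $D_t$ is symmetric. It satisfies $|D_t|\le2$ and $|D_t|\le|\xi_t-\xi_t'|$, where $\xi_t-\xi'_t\sim\N(0,2\|\w_{uv}\|^2)$. Let $g_1,\dots,g_p$ be independent standard normal variables. Since $\E g_t^{2j}\ge1$, the two bounds give $\E D_t^{2j}\le\E(sg_t)^{2j}$ for every integer $j\ge0$. Hence
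\begin{equation}\label{eq:compare}
\E\Delta_{uv}^{2q}\ \le\ \E\Big(\frac1p\sum_{t=1}^pD_t\Big)^{2q}\ \le\ \E\Big(\frac sp\sum_{t=1}^pg_t\Big)^{2q}\ \le\ \Big(\frac{qs^2}{p}\Big)^{q}.
\end{equation}
The first step is Jensen's inequality, because $\E\cos\xi'_t=\K_{uv}$ by \eqref{eq:bochner}. For the second, expand both powers and use independence: monomials with an odd exponent have mean zero, and the others compare term by term. The third is \eqref{eq:chi} with $m=1$.
\end{proof}

\begin{lemma}\label{lem:cross}
Under Conditions 1 and 3, every $(u,v)\in\mathcal{C}'$ satisfies $\Pr(\K_{uv}>\lambda/n)\le e^{-d/8}$.
\end{lemma}
\begin{proof}
Let $Z$ be the component of $\w_{uv}$ in the direction of $\E\w_{uv}$. Since $\U(1)=4\ell$, the variable $Z$ is normal with mean greater than $\sqrt{6\ell}$ and variance at most $4\ell/d$. If $\K_{uv}>\lambda/n=e^{-\ell}$, then $Z\le\|\w_{uv}\|<\sqrt{2\ell}$. As $\sqrt6-\sqrt2>1$, this puts $Z$ more than $\sqrt\ell$ below its mean, which is at least $\sqrt d/2$ standard deviations. The normal tail bound $\Pr(g\ge x)\le e^{-x^2/2}$ finishes the proof.
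\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Norms are now taken over both the data and the samples. Note that $q\le\lceil d/8\rceil\le d$.

For $u,v$ in cluster $i$, the vector $\w_{uv}$ is a centered Gaussian with covariance at most $(\U(i)/d)\I$. Thus $\|\w_{uv}\|^2$ is stochastically dominated by $(\U(i)/d)\chi^2_d$, and by \eqref{eq:chi} its $L^q$ norm is at most $2\,\U(i)$. Averaging \eqref{eq:compare} over the data and using \eqref{eq:facts}, we get
\[
\|\Delta_{uv}^2\|_{L^q}\le\frac{4q}{p}\min\{\U(i),1\}\le\frac qp\,2^{4-i}.
\]
By Minkowski's inequality and Condition~2, the in-cluster error $S\triangleq\sum_{(u,v)\in\mathcal{C}}\Delta_{uv}^2$ satisfies
\[
\|S\|_{L^q}\le\sum_{i=1}^b2^{i+1}\cdot\frac qp\,2^{4-i}=\frac{32\,bq}{p}\le\frac{\lambda^2}{48e}.
\]
Markov's inequality for $S^q$ then gives $\Pr(S>\lambda^2/48)\le e^{-q}\le\delta$.

By Lemma~\ref{lem:cross}, all entries of $\K$ indexed by $\mathcal{C}'$ are at most $\lambda/n$, except with probability at most $n^2e^{-d/8}\le\delta$. By \eqref{eq:facts}, there are at most $n^2-n_b^2\le\frac{47}{48}n^2$ of them. So, with probability at least $1-2\delta$,
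\[
\|\K-\K'\|_{\mathrm F}^2=S+\sum_{(u,v)\in\mathcal{C}'}\K_{uv}^2\le\frac{\lambda^2}{48}+\frac{47\lambda^2}{48}=\lambda^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Fix the data and keep the notation of Lemma~\ref{lem:moment}. The variables $\xi_t-\xi_t'$ and $\xi_t+\xi'_t$ are independent and have law $\N(0,2\|\w_{uv}\|^2)$. Hence
\[
|D_t|=2\left|\sin\frac{\xi_t-\xi_t'}2\,\sin\frac{\xi_t+\xi'_t}2\right|\le\|\w_{uv}\|^2\,|g_th_t|,
\]
where all the $g_t$ and $h_t$ are independent standard normal variables. We may therefore replace $sg_t$ by $\|\w_{uv}\|^2g_th_t$ in the second step of \eqref{eq:compare}. Conditioning on $(h_t)$ shows that $(\sum_tg_th_t)^2$ is distributed as a product of independent $\chi_1^2$ and $\chi_p^2$ variables. So \eqref{eq:chi} yields
\[
\|\Delta_{uv}^2\|_{L^q}\le\eta\,\|\w_{uv}\|^4,\qquad\eta\triangleq\frac qp+\frac{q^2}{p^2}.
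\]
Now average over the data. In a cluster $i\ge2$, \eqref{eq:chi} with exponent $2q$ bounds the $L^q$ norm of $\|\w_{uv}\|^4$ by $(3\,\U(i))^2\le144\cdot4^{-i}$. Cluster $1$ has at most four entries, and Lemma~\ref{lem:moment} bounds the contribution of each by $4\eta$. Therefore
\[
\|S\|_{L^q}\le16\eta+\sum_{i\ge2}2^{i+1}\cdot144\cdot4^{-i}\,\eta=160\,\eta .
\]
The hypothesis gives $q/p\le\min\{\lambda^2,\lambda\}/21000$, so $160\,\eta\le\lambda^2/(48e)$. The rest of the proof of Theorem~\ref{thm:main} applies unchanged. \qed

\section{Proof of Proposition~\ref{prop:scope}}\label{app:scope}

{\bf Part (a).} By Lemma~\ref{lem:moment}, the $L^q$ norm of $\|\K-\Kb\|_{\mathrm F}^2$ is at most $4n^2q/p$. Since $4e<11$, Markov's inequality gives the upper bound.

For the lower bound, let $W$ be the list of vectors $\w_{uv}$ with $u$ in cluster $b$ and $v$ in cluster $b-1$. Any $\w,\w'\in W$ satisfy
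\[
\E\|\w-\w'\|^2\le\U(b)+\U(b-1)\le12\cdot2^{-b}<\tfrac14 .
\]
By Markov's inequality and Lemma~\ref{lem:cross}, two things hold together with probability at least $\frac12$: the average of $\|\w-\w'\|^2$ over $W\times W$ is at most $1$, and all kernel entries between the two clusters are at most $\frac14$. Fix such data.

Let $X(\eps)$ be the average of $\cos(\eps^\top\w)$ over $W$, so that $0\le\E X\le\frac14$. By \eqref{eq:bochner} and the product formula for cosines,
\[
\E\big[\cos(\eps^\top\w)\cos(\eps^\top\w')\big]\ge\tfrac12e^{-\|\w-\w'\|^2/2}.
\]
By Jensen's inequality, the variance $V$ of $X$ is then at least $\frac12e^{-1/2}-\frac1{16}>\frac15$. Put $T=\frac1p\sum_t(X(\eps_t)-\E X)$. Since $|X-\E X|\le2$,
\[
\E T^2=\frac Vp,\qquad \E T^4\le\frac{4pV+3p^2V^2}{p^4}\le\frac{23V^2}{p^2}.
\]
The Paley--Zygmund inequality states that $\Pr(Y\ge\frac12\E Y)\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$. With $Y=T^2$ it gives $T^2\ge1/(10p)$ with probability at least $1/92$. Finally, test $\Kb-\K$ against the normalized indicator vectors of the two clusters. By Condition~2 and \eqref{eq:facts},
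\[
\|\K-\Kb\|_2^2\ge n_bn_{b-1}T^2\ge2^{b-3/2}\,T^2\ge n^2T^2/68 .
\]

{\bf Part (b).} Each sampled cosine matrix has rank at most $2$. So the block of $\K'$ on cluster $b$ has rank at most $2p<n/7\le n_b$, and it has a null vector. It follows that $\|\K-\K'\|_2$ is at least the smallest eigenvalue of the corresponding block of $\K$.

In case (i), the law of large numbers gives $\|\w_{uv}\|^2\to2$ for $u\ne v$ in this cluster. The off-diagonal entries tend to $e^{-1}$, and the smallest eigenvalue tends to $1-e^{-1}>\frac12$, in probability. In case (ii), the block tends to the identity in probability. It also tends to the identity for any fixed distinct inputs when $\Th=\theta^2\I$ and $\theta\to0$, which proves the last remark of Section~\ref{sec:scope}.

{\bf Part (c).} Cluster $2$ consists of two points $u,v$. As $d\to\infty$, $\|\w_{uv}\|^2$ tends in probability to $(\U(2)+\U(3))/2$. This limit lies in $(0.48,0.5)$, because $1-30^{-4}\le2^{-a}<1$. So for large $d$ we have $\|\w_{uv}\|^2\in[0.4,0.6]$ with probability at least $\frac12$.

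For such data, $\K_{uv}\le e^{-0.2}<0.85$. Each of the $p$ independent cosines exceeds $0.95$ with probability at least some absolute constant $\rho\in(0,1)$. Hence $\|\K-\K'\|_2\ge|\Delta_{uv}|>\lambda$ with probability at least $\rho^p/2$. This forces $\rho^p\le4\delta$, which is the claim. \qed

\end{document}
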